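# Minimax Optimal Truth Inference on Sparse Crowdsourcing Data with Local Differential Privacy and Unknown Worker Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowd workers differ in how often and how accurately they answer, and both their answers and their omissions can be sensitive. We study the inference of numerical truths when every cell of an answer vector, NULL or not, is protected by local differential privacy (LDP). The error bound stated for this problem by Sun, Dong, Wang, Yu and Qin does not vanish as the crowd grows. We determine the optimal error for every sparse crowd and every privacy budget, up to absolute constant factors in the error and in the size of the crowd. If worker $i$ answers with probability $s_i$ and has error deviation $\sigma_i$, then for $\epsilon\le1$ and a large enough crowd the optimal mean absolute error is $\Theta\big(\epsilon^{-1}(\sum_i s_i^2/\sigma_i^2)^{-1/2}\big)$. Given enough tasks, our phase factorization (PF) mechanism attains the optimum in two rounds without knowing the $s_i$ or the $\sigma_i$. A one-round version loses a logarithmic factor. The lower bound allows unlimited interaction, and shows that no nontrivial guarantee can be independent of sparsity.

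## I. Introduction

A requester who posts tasks on a crowdsourcing platform receives conflicting answers and must infer the truth from them. The answers may disclose private facts about the workers, and so may the choice of which tasks to answer. Local differential privacy (LDP) addresses this risk by randomizing the data before it leaves the worker.

Sun et al. [1] formulated truth inference under *cell* LDP, which hides both the value and the presence of each answer. Their main result concerns a matrix factorization (MF) mechanism. It states that the mean absolute error satisfies

$$E[MAE]\le \tilde q\,m\Big(\sqrt{2/\pi}+\frac{d|\Gamma|}{n\epsilon}\Big).\tag{1}$$

Here $m$ and $n$ count workers and tasks, $\Gamma$ is the answer domain, $d$ is the rank of the factorization, and $\tilde q\ge1/m$ is the largest normalized worker weight. The right side is at least $\sqrt{2/\pi}$ for every crowd. Replacing it by the optimal bound raises two challenges.

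**Challenge 1: hidden participation.** A worker who skips a task must still produce a plausible report. On sparse data most reports are therefore noise, and equal weights let occasional workers drown out active ones.

**Challenge 2: unknown quality.** Standard randomizers add noise on the scale of the whole domain, which erases the advantage of an accurate worker. The randomizer should work at the scale of that worker's own error. This scale is unknown, and must be learned from private reports without any known truths.

**Contributions.** First, we show that neither (1) nor the privacy claim for MF holds as stated, and we give a simple consistent baseline. Second, we design the phase factorization (PF) mechanism, which learns the activity and quality of the workers from their private reports. Its error bound, Theorem 4, is our main result. Third, we prove a matching lower bound for fully interactive protocols. We know of no earlier matching bounds under LDP for numerical answers with hidden participation and unequal worker quality.

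Sections II and III give the definitions and the problem. Section IV examines existing approaches. Section V presents PF, and Section VI proves the lower bounds. Section VII reviews related work, and Section VIII lists what remains open.

## II. Background

Table I collects the notation. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\mathrm i=\sqrt{-1}$, and $\|\cdot\|$ for the Euclidean or operator norm.

**Table I: Notations**

| Symbol | Meaning |
|---|---|
| $m$, $n$ | Numbers of workers and tasks |
| $a_{i,j}$ | Answer of worker $i$ to task $j$, real or NULL |
| $\mu_j$, $\hat\mu_j$ | Truth of task $j$, in $[0,R]$, and its estimate |
| $s_i$, $\bar s$ | Answer probability of worker $i$, and its average over workers |
| $\sigma_i$ | Error deviation of worker $i$ |
| $\epsilon$, $\lambda$ | Privacy budget, and $\lambda=e^\epsilon-1$ |
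| $\phi_i$, $H$, $\Delta$ | Defined in (2) and (3) |

### A. Local Differential Privacy (LDP)

A protocol is a finite exchange of messages between the workers and an untrusted data curator (DC). Each message depends on the sender's own data and coins and on earlier messages. The *transcript* consists of all messages and public coins. As usual, message laws are given by densities.

**Definition 1 (after [1]).** A protocol satisfies *$\epsilon$-cell LDP* if changing one cell $a_{i,j}$, possibly to or from NULL, changes the probability of every set of transcripts by a factor of at most $e^\epsilon$.

### B. Truth Inference

DC computes estimates $\hat\mu_j$ from the transcript. Their error is $MAE=\frac1n\sum_j|\hat\mu_j-\mu_j|$. In [1], the estimates are weighted averages of the perturbed answers, with one weight per worker. We allow any estimator.

### C. Matrix Factorization

In MF, DC publishes a $d\times n$ matrix $V$, independent of the data, whose columns satisfy $\|\vec v_j\|_1\le1$. Worker $i$ releases $\vec u^{\,T}V$, where $\vec u$ minimizes

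$$\sum_{j:\,a_{i,j}\ne \mathrm{NULL}}(a_{i,j}-\vec u^{\,T}\vec v_j)^2+2\vec u^{\,T}\vec\eta,$$

and $\vec\eta$ has independent $Lap(|\Gamma|/\epsilon)$ entries.

We will instead factorize a matrix of private reports. The analysis uses the following result, whose case $m=1$ is the scalar inequality.

**Bernstein's inequality [8, Theorem 1.4].** Let $X_j$ be independent centered Hermitian $m\times m$ matrices with $\|X_j\|\le b$ and $\|\sum_jEX_j^2\|\le v$. For $x\ge0$, the largest eigenvalue of $\sum_jX_j$ is at least $x$ with probability at most $m\exp\big(-x^2/(2v+2bx/3)\big)$.

## III. Preliminaries

### A. Crowdsourcing Framework

The truth vector $\mu\in[0,R]^n$ is arbitrary, and $R$ plays the role of $|\Gamma|$. All cells are independent. With probability $s_i\in[0,1]$, the cell $a_{i,j}$ is drawn from $\mathcal N(\mu_j,\sigma_i^2)$, which is the error model of [1]. Otherwise it is NULL. We assume $0<\sigma_i\le R$, and call $(s_i,\sigma_i)_{i\le m}$ the *profile* of the crowd. These assumptions concern accuracy only. Privacy must hold for all inputs.

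### B. Problem Definition

**Problem statement.** For each profile, find the smallest value of $\sup_\mu E[MAE]$ under $\epsilon$-cell LDP, and attain it without being told the profile.

Put

$$\phi(s)=\frac{\lambda^2s^2}{(\lambda+3)(\lambda s+2)},\qquad\phi_i=\phi(s_i).\tag{2}$$

Up to constants, $\phi(s)$ equals $s^2\epsilon^2$ for $\epsilon\le1$, and $\min(s^2e^\epsilon,s)$ for $\epsilon>1$. Define

$$H(t)=\sum_{i=1}^m\phi_i\min\Big(1,\frac{t^2}{\sigma_i^2}\Big),\qquad \Delta(H)=\max_{0\le t\le R}t\,e^{-H(t)}.\tag{3}$$

The quantity $H(t)$ measures the evidence that the crowd can release for separating two truths at distance $t$. We apply $\Delta$ to other functions in the same way.

### C. Our Solutions in a Nutshell

We show that the optimal error lies between $\Delta(40H)/16$ and $43\Delta(10^{-5}H)$ whenever all $s_i\le1/2$ or $\epsilon\le1$. Multiplying $H$ by an integer amounts to replicating the crowd that many times. The two bounds thus differ only by constant factors in the error and in the crowd size.

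A worker encodes an answer $a$ through its phase $e^{\mathrm i\omega a}$. At a fixed frequency $\omega$, the expected report is proportional to

$$s_ie^{-\omega^2\sigma_i^2/2}\cdot e^{\mathrm i\omega\mu_j}.$$

This is a worker factor times a task factor, whatever the truths are. DC recovers the worker factors by a rank-one factorization. Comparing them across frequencies shows which workers are active and at what resolution they can be trusted.

## IV. Limits and Extension of Existing LDP Approaches

### A. Matrix Factorization (MF)

**Theorem 1.**

(a) For $d=1$ and $v_1v_2\ne0$, MF does not satisfy $\epsilon'$-cell LDP for any finite $\epsilon'$.

(b) Let $n\ge50d$. For every crowd and every $\epsilon$, some $\mu\in\{0,R\}^n$ makes the expected MAE of MF with weighted averaging at least $R/12$.

**Proof.** (a) The vectors $(0,\mathrm{NULL},\mathrm{NULL},\dots)$ and $(0,0,\mathrm{NULL},\dots)$ differ in one cell. They give $u=-\eta/v_1^2$ and $u=-\eta/(v_1^2+v_2^2)$. Laplace densities of different scales have an unbounded ratio.

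(b) Every released vector lies in the row space of $V$, and so does $\hat\mu$. On a space of dimension at most $d$, the pattern $(\mathbf 1[x_j>R/2])_{j\le n}$ takes at most $\sum_{k\le d}\binom nk\le(en/d)^d\le e^{n/10}$ values.

Draw $\mu$ uniformly from $\{0,R\}^n$. By Hoeffding's inequality, its pattern is within Hamming distance $n/4$ of a given pattern with probability at most $e^{-n/8}$. Hence $MAE\ge R/8$ with probability at least $1-e^{-n/40}\ge2/3$. ∎

For example, take $m=1$, $\Gamma=\{0,\dots,99\}$, $n=100d$ and $\epsilon=1$. The right side of (1) is below $1.8$, whereas $R/12=8.25$.

### B. Randomized Response (RR)

We combine the three-state encoding used for key-value data [4], [5] with a random phase [14], [15]. Let $\kappa=\lambda/(\lambda+3)$. A *report of $a$ at frequency $\omega$* is produced as follows.

1. A public angle $\theta$ is drawn uniformly from $[0,2\pi)$.
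2. If $a$ is NULL, set $X=0$. Otherwise draw $X\in\{-1,1\}$ with mean $\cos(\omega a-\theta)$.
3. With probability $\kappa$, release $Z=X$. Otherwise release a uniform $Z\in\{-1,0,1\}$.

Each output has probability between $1/(\lambda+3)$ and $e^\epsilon/(\lambda+3)$, so the report is $\epsilon$-private. Put

$$b_i=\kappa s_i,\qquad p_i=\frac{\lambda s_i+2}{\lambda+3}.$$

Then $\phi_i=b_i^2/p_i\le b_i\le p_i\le1$. A report of $a_{i,j}$ satisfies

$$E[Ze^{\mathrm i\theta}]=\tfrac12b_ie^{-\omega^2\sigma_i^2/2}e^{\mathrm i\omega\mu_j},\qquad E[Z^2\mid\theta]=p_i.\tag{4}$$

In the *baseline*, every cell is reported at frequency $1/R$. DC returns the $x\in[0,R]$ that maximizes $\sum_iZ_{i,j}\cos(x/R-\theta_{i,j})$.

**Theorem 2.** The baseline satisfies $E|\hat\mu_j-\mu_j|\le15R/\sqrt{m\phi(\bar s)}$. This also holds if each cell is used independently with probability $1/2$.

**Proof.** Let $N=\sum_iZ_{i,j}e^{\mathrm i\theta_{i,j}}$. By (4), $EN=Ae^{\mathrm i\mu_j/R}$ with $A\ge0.3\sum_ib_i$, and $E|N-EN|^2\le\sum_ip_i$. The point $Ae^{\mathrm i\hat\mu_j/R}$ is at least as close to $N$ as $EN$ is. Therefore

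$$\frac{2A}{\pi R}|\hat\mu_j-\mu_j|\le A\big|e^{\mathrm i\hat\mu_j/R}-e^{\mathrm i\mu_j/R}\big|\le2|N-EN|.$$

Take expectations and use $(\sum_ib_i)^2/\sum_ip_i=m\phi(\bar s)$. Subsampling halves both $A$ and the variance bound, and $\sqrt2\,\pi/0.3<15$. ∎

This error vanishes as the crowd grows. However, it scales with $R$ even for accurate workers, and it weights all workers equally.

## V. Phase Factorization (PF) Perturbation

### A. The Mechanism

Fix an integer $L\ge1$ and let $n\ge2$. Define

$$r_\ell=2^{2-\ell}R\quad(1\le\ell\le L),\qquad K=L+\ln(mn),\qquad\beta=1+L^3K^2\frac mn,\qquad\Lambda=C_0\beta,$$

where $C_0\ge56$ is the absolute constant of Lemma 2.

A *panel* is a set of workers $G_k$ with a *mass* $h_k>0$ and a *scale* $\tau_k\in(0,2R]$. A *sampling rule* consists of sub-probability measures $\pi_\rho$ on $[0,1/\rho]$ and an efficiency $\alpha$. We use two rules.

- **Uniform:** $\pi_\rho$ is half the uniform law on $[0,1/\rho]$, and $\alpha=1$.
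- **Ladder** (for scales at least $r_L$): $\pi_\rho$ puts mass $1/(2L)$ on each $1/r_\ell$ with $r_\ell\ge\rho$, and $\alpha=1/L$.

**Algorithm 1: Decoding task $j$**

*Require:* one or more disjoint panels, weights $w_i\in[0,2]$, and a sampling rule.

1. Set $\hat H(t)=\alpha\sum_kh_k\min(1,t^2/\tau_k^2)$, $\delta=\Delta(10^{-5}\hat H)$ and $\rho_k=\max(\tau_k,\delta)$.
2. Independently for each $k$ and $i\in G_k$, draw $\omega_i$ from $\pi_{\rho_k}$ and obtain a report $(\theta_i,Z_i)$ of $a_{i,j}$ at that frequency. With the remaining probability, set $Z_i=0$.
3. Return a maximizer of $S(x)=\sum_k\sum_{i\in G_k}w_iZ_i\cos(\omega_ix-\theta_i)$ over the multiples of $\delta/20$ in $[0,R]$.

Algorithm 2 builds the panels. It has a one-round version, PF1, and a two-round version, PF2.

**Algorithm 2: Phase factorization perturbation**

*Require:* $R$, $\epsilon$, $L$.

1. Each cell receives an independent public label. The label is *reserved* with probability $1/2$, and otherwise a uniform level $\ell\in\{1,\dots,L\}$. Cells of level $\ell$ are reported at frequency $1/r_\ell$. In PF1, reserved cells are reported in the same round, at frequency $1/R$.

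2. DC splits the tasks into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. It runs Steps 3–6 for each half $J$.

3. Let $N_i$ count the nonzero reports of worker $i$ on unreserved cells in $J$. Put $p_0=1/m+56K/n$ and $\hat p_i=p_0+2N_i/|J|$.

4. For each $\ell$, let $Y_{i,j}=4LZ_{i,j}e^{\mathrm i\theta_{i,j}}$ on cells of level $\ell$, and $Y_{i,j}=0$ elsewhere. Let $M_\ell$ have zero diagonal and off-diagonal entries
$$(M_\ell)_{i,i'}=\frac{1}{|J|\sqrt{\hat p_i\hat p_{i'}}}\sum_{j\in J}\mathrm{Re}\big(Y_{i,j}\overline{Y_{i',j}}\big).$$
Let $x$ be a unit eigenvector for the largest eigenvalue, multiplied by the square root of the positive part of that eigenvalue. Put $\hat u_{i,\ell}=\min(|x_i|,2,2\sqrt{\hat p_i})$.

5. Define
$$w_i=\frac{\hat u_{i,1}}{\sqrt{\hat p_i}},\qquad h(G)=\sum_{i\in G}\hat u_{i,1}^2,\qquad\mathcal E_\ell=\{i:\hat u_{i,\ell}\ge\hat u_{i,1}/2\},\qquad\Lambda_k=16\cdot4^k\Lambda.$$
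For $k=0,1,\dots$, take the largest $\ell$ with $h(\mathcal E_\ell)\ge2\Lambda_k$, and stop if there is none. Add unused workers of $\mathcal E_\ell$ to $G_k$ until $h(G_k)\ge\Lambda_k$. Set $h_k=h(G_k)$ and $\tau_k=r_\ell$.

6. Decode each task $j\notin J$ by Algorithm 1. PF1 realizes the ladder rule by keeping those unreserved reports of $G_k$ that have $r_\ell\ge\rho_k$. PF2 realizes the uniform rule by requesting the reserved cells of $G_k$ at independent uniform frequencies in $[0,1/\rho_k]$. If there is no panel, both versions apply the baseline to the reserved cells.

Step 5 is well defined. Each worker has mass at most $4$, so $h_k\le2\Lambda_k$. The earlier panels therefore remove mass at most $2\Lambda_k/3$ from $\mathcal E_\ell$.

### B. Privacy and Error Bound

**Theorem 3.** Both PF1 and PF2 satisfy $\epsilon$-cell LDP.

**Proof.** Each cell enters at most one report. The decision to request that report, its frequency and its angle are determined by public coins and earlier messages. Given the public coins, the probability of a transcript is thus a product in which at most one factor depends on the cell. That factor lies between $1/(\lambda+3)$ and $e^\epsilon/(\lambda+3)$. ∎

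Let $\Phi(x)=\sum_{i:\sigma_i\le x}\phi_i$. Let $\sigma_*$ be the least $x$ with $\Phi(x)\ge200\Lambda$, or $\infty$ if there is none. Let $H_*$ be the function $H$ with each $\sigma_i$ replaced by $\max(\sigma_i,\sigma_*)$. This change affects only a set of workers whose $\phi_i$ sum to less than $200\Lambda$.

**Theorem 4 (main result).** Let $\alpha=1$ for PF2 and $\alpha=1/L$ for PF1. For every $\epsilon>0$, every profile and every $\mu\in[0,R]^n$,

$$E[MAE]\le C\min\Big\{\Delta(c\alpha H_*),\ \frac R{\sqrt{\alpha m\phi(\bar s)}}\Big\}+CR2^{-L}.\tag{5}$$

In particular, if $n\ge mL^3K^2$, then for every profile

$$E[MAE]\le C\Delta(c\alpha H)+CR2^{-L}.\tag{6}$$

Suppose all $\sigma_i\ge\sigma_0$, and take $L=\lceil\log_2(2R\sqrt m/\sigma_0)\rceil$. Since $H(\sigma_0/\sqrt m)\le1$, the last term of (6) is absorbed by the first. PF2 then matches the lower bound of Section VI.

Many crowds need far fewer tasks than (6) requires. If all workers have the same $(s,\sigma)$, then $H_*=H$ as soon as $m\phi(s)\ge C$ and $n\phi(s)\ge CL^3K^2$.

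Learning the profile can give a polynomial gain. Let $\epsilon=1$, and suppose that $\sqrt m$ workers have $s_i=1/2$ and deviation $\sigma$, while the others have $s_i=1/m$. Theorem 2 gives only $O(R)$. For large $m$, the bound (6) for PF2 is $O(\sigma m^{-1/4})$.

Each worker sends at most one ternary symbol per task. Since $\hat H(t)\le4mt^2/r_L^2$, the search grid has $O(2^L\sqrt m)$ points. DC therefore runs in time polynomial in $m$, $n$ and $2^L$.

### C. Analysis of the Decoder

Call a panel *reliable* if, for all $0\le\omega\le1/\tau_k$,

$$\frac{h_k}4\le\sum_{i\in G_k}w_ib_ie^{-\omega^2\sigma_i^2/2}\le2h_k,\qquad\sum_{i\in G_k}w_i^2p_i\le2h_k.\tag{7}$$

This condition concerns the panel as a whole, so individual members may be misjudged.

**Lemma 1.** For fixed weights and fixed reliable panels, Algorithm 1 satisfies $E|\hat\mu_j-\mu_j|\le43\delta$.

**Proof.** Let $f_\rho(t)=\int(1-\cos\omega t)\,d\pi_\rho(\omega)$. For $\rho\le2R$ and $0\le t\le R$, both rules satisfy

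$$\frac\alpha{20}\min\Big(1,\frac{t^2}{\rho^2}\Big)\le f_\rho(t)\le\alpha\frac{t^2}{\rho^2}.\tag{8}$$

For the uniform rule, $f_\rho(t)=\frac12(1-\frac{\sin y}y)$ with $y=t/\rho$. This lies between $\min(1,y^2)/14$ and $y^2/12$.

For the ladder rule, the upper bound follows from $1-\cos y\le y^2/2$ and a geometric sum. For the lower bound, keep only the smallest $r_\ell\ge\max(\rho,t)$. Then $y=t/r_\ell$ lies in $[\frac12\min(1,t/\rho),1]$, where $1-\cos y\ge0.4y^2$.

Put $F(t)=\sum_kh_kf_{\rho_k}(t)$. Let $x_0$ be a grid point with $t_0=|x_0-\mu_j|\le\delta/20$. Let $x$ be any grid point with $t=|x-\mu_j|\ge\delta$. For all $t\ge\delta$ we have $\min(1,t^2/\rho_k^2)=\min(1,t^2/\tau_k^2)$. Together with $\rho_k\ge\delta$ and the monotonicity of $\hat H$, (8) gives

$$F(t)\ge\frac{\hat H(t)}{20},\qquad F(t_0)\le\frac{\hat H(\delta)}{400}\le\frac{F(t)}{20}.$$

By (4) and (7), $E[S(\mu_j)-S(x')]$ lies between $F(|x'-\mu_j|)/8$ and $F(|x'-\mu_j|)$ for every $x'$. Hence

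$$E[S(x_0)-S(x)]\ge F(t)/8-F(t_0)\ge3F(t)/40.$$

The difference $S(x)-S(x_0)$ is a sum of independent terms, each at most $8$ in absolute value after centering. We have $E_\theta(\cos(a-\theta)-\cos(b-\theta))^2=1-\cos(a-b)$ and $1-\cos(a+b)\le2(1-\cos a)+2(1-\cos b)$. By (4) and (7), the variance is therefore at most

$$2F(|x-x_0|)\le4F(t)+4F(t_0)\le4.2F(t).$$

Bernstein's inequality yields

$$\Pr[\hat\mu_j=x]\le\Pr[S(x)\ge S(x_0)]\le e^{-F(t)/1600}\le e^{-3\cdot10^{-5}\hat H(t)}\le(\delta/t)^3,$$

where the last step is the definition of $\delta$. Summing over the grid on both sides of $\mu_j$ gives

$$E|\hat\mu_j-\mu_j|\le\delta+2\delta^3\Big(\frac1{\delta^2}+\frac{20}\delta\int_\delta^\infty\frac{dt}{t^2}\Big)=43\delta.\qquad∎$$

This already settles the upper bound for a known profile.

**Theorem 5.** If DC knows the profile, then for all $m,n\ge1$ a one-round $\epsilon$-cell LDP protocol has $E[MAE]\le43\Delta(10^{-5}H)$.

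**Proof.** The claim is trivial if all $s_i=0$. Otherwise make each worker with $s_i>0$ a panel of mass $\phi_i$ and scale $\sigma_i$, with $w_i=b_i/p_i$. Then (7) holds, and the uniform rule gives $\hat H=H$. Apply Lemma 1. Privacy follows as in Theorem 3. ∎

### D. Analysis of the Factorization

Fix a half $J$, so that $|J|\ge n/3$. Put

$$\bar p_i=p_i+p_0,\qquad g_i=b_i/\sqrt{\hat p_i},\qquad u_{i,\ell}=g_ie^{-\sigma_i^2/(2r_\ell^2)}.$$

**Lemma 2.** For a large enough absolute constant $C_0$, the following holds with probability at least $1-3e^{-L}$:

$$\tfrac12\bar p_i\le\hat p_i\le\tfrac32\bar p_i\ \text{ for all }i,\qquad\sum_i(\hat u_{i,\ell}-u_{i,\ell})^2\le\Lambda\ \text{ for all }\ell.\tag{9}$$

**Proof.** The count $N_i$ is binomial with parameters $|J|$ and $p_i/2$. By Bernstein's inequality, $|\hat p_i-\bar p_i|>\bar p_i/2$ has probability at most $2e^{-n\bar p_i/56}\le2e^{-K}$. The sum over $i$ is at most $e^{-L}$.

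*Concentration.* Fix $\ell$. Define vectors $y_j$ and $\bar u$ by

$$y_{j,i}=Y_{i,j}/\sqrt{\bar p_i},\qquad\bar u_i=b_ie^{-\sigma_i^2/(2r_\ell^2)}/\sqrt{\bar p_i}\le1.$$

The variables $y_{j,i}$ are independent. By (4) and $\bar p_i\ge1/m$,

$$Ey_j=\bar u\,e^{\mathrm i\mu_j/r_\ell},\qquad E|y_{j,i}|^2\le8L,\qquad|y_{j,i}|^2\le16L^2m.$$

Let $D_j$ be the diagonal part of $y_jy_j^*$, and let $X_j=y_jy_j^*-D_j$. Then $\|X_j\|\le\|y_j\|^2\le16L^2m^2$. Also $EX_j$ is $\bar u\bar u^T$ with its diagonal removed, so $\|EX_j-\bar u\bar u^T\|\le1$.

The variable $U=\|y_j\|^2/(16L^2m)$ is a sum of independent $[0,1]$ variables with total mean at most $1/2$. Thus $Ee^U\le e^{(e-1)/2}<3$. With $B=80L^2mK$, we obtain $\Pr[\|y_j\|^2>B]\le3e^{-5K}$.

Set $X_j'=X_j\mathbf 1[\|y_j\|^2\le B]$. Except with probability $3Lne^{-5K}\le e^{-L}$, we have $X'_j=X_j$ for all tasks and levels. Moreover,

$$\|EX_j'-EX_j\|\le48L^2m^2e^{-5K}\le1,\qquad\|X_j'\|\le B,\qquad (X_j')^2\preceq2B(y_jy_j^*+D_j).$$

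The last relation gives $\|E(X_j')^2\|\le2B(\|\bar u\|^2+16L)$. Apply Bernstein's inequality to $\pm(X_j'-EX_j')$. Except with probability $2me^{-2K}$,

$$\Big\|\frac1{|J|}\sum_{j\in J}X'_j-\bar u\bar u^T\Big\|\le2+C\sqrt{\frac{BK(\|\bar u\|^2+L)}n}+C\frac{BK}n\le C\big(\sqrt\beta\,\|\bar u\|+\beta\big).$$

These failure probabilities sum over the levels to at most $e^{-L}$. From now on we exclude all three kinds of failure.

Take real parts, and multiply on both sides by the diagonal matrix with entries $\sqrt{\bar p_i/\hat p_i}\in[\sqrt{2/3},\sqrt2]$. For $u=(u_{i,\ell})_i$, this gives

$$\zeta:=\|M_\ell-uu^T\|\le C\big(\sqrt\beta\,\|u\|+\beta\big).\tag{10}$$

*Recovery of the factor.* By Weyl's inequality, every eigenvalue of $M_\ell$ is at least $-\zeta$, and all but the largest are at most $\zeta$. The vector $x$ of Step 4 therefore satisfies $\|M_\ell-xx^T\|\le\zeta$. The matrix $xx^T-uu^T$ has rank at most two, so $\|xx^T-uu^T\|_F^2\le8\zeta^2$.

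Since $u\ge0$, replacing $x$ by its entrywise absolute value $z$ does not increase this Frobenius norm. Put $\xi=\|z-u\|$. As $z,u\ge0$,

$$8\zeta^2\ge\|zz^T-uu^T\|_F^2\ge\tfrac12\xi^2\|z+u\|^2\ge\tfrac12\xi^2\max(\|u\|,\xi)^2.$$

If $\xi\ge\sqrt\beta$, this and (10) give $\xi\le4\zeta/\max(\|u\|,\sqrt\beta)\le C\sqrt\beta$. So $\xi^2\le C_0\beta$ in either case.

Finally, $b_i\le\min(1,2\hat p_i)$ implies $u_{i,\ell}\le\min(2,2\sqrt{\hat p_i})$. The caps in Step 4 therefore cannot increase the error. ∎

**Lemma 3.** Assume (9). Then:

(a) Every panel is reliable.

(b) If $\sigma_*<\infty$, a panel exists, and $\hat H(t)\ge\alpha H_*(t)/800$ for all $t\ge R2^{-L}$.

(c) If a panel exists, then $\sum_kh_k\ge\sum_i\phi_i/50$.

**Proof.** (a) Let $G_k\subseteq\mathcal E_\ell$ have scale $r_\ell$, and let $\omega\le1/r_\ell$. Note that $\sqrt{h_k\Lambda}\le h_k/4$. By the Cauchy–Schwarz inequality, with all sums over $G_k$,

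$$\sum w_ib_ie^{-\omega^2\sigma_i^2/2}\ge\sum\hat u_{i,1}u_{i,\ell}\ge\sum\hat u_{i,1}\hat u_{i,\ell}-\sqrt{h_k\Lambda}\ge h_k/4.$$

Since $\sigma_i\le R=r_1/2$, we have $u_{i,1}\ge\frac78g_i$. Thus

$$\sum w_ib_i\le\tfrac87\sum\hat u_{i,1}u_{i,1}\le\tfrac87\big(h_k+\sqrt{h_k\Lambda}\big)\le2h_k.$$

Also $\sum w_i^2p_i\le2h_k$, because $p_i\le2\hat p_i$.

(b) Fix $\ell$, and let $\mathcal A=\{i:\sigma_i\le r_\ell/2\}$. For $i\in\mathcal A$, both $u_{i,1}$ and $u_{i,\ell}$ lie in $[\frac78g_i,g_i]$. If both are estimated to within $g_i/4$, the estimates lie in $[\frac58g_i,\frac54g_i]$, and so $i\in\mathcal E_\ell$. By (9), the other members of $\mathcal A$ have $\sum g_i^2\le32\Lambda$.

Because $\phi_i\le p_i$, we have $g_i^2\ge\frac23b_i^2/(p_i+p_0)\ge\frac23(\phi_i-p_0)$. Also $mp_0\le\Lambda$. Consequently

$$h(\mathcal E_\ell)\ge\tfrac{25}{64}\Big(\tfrac23\big(\Phi(r_\ell/2)-\Lambda\big)-32\Lambda\Big)\ge\tfrac14\Phi(r_\ell/2)-13\Lambda.\tag{11}$$

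Let $x_k$ be the least $x$ with $\Phi(x)\ge200\cdot4^k\Lambda$, or $\infty$ if there is none. Thus $x_0=\sigma_*$. If $x_k$ is finite, then $x_k\le R$, and (11) gives $h(\mathcal E_\ell)\ge2\Lambda_k$ whenever $r_\ell\ge2x_k$. Panel $k$ therefore exists, and $\tau_k\le4\max(x_k,R2^{-L})$.

Partition the workers into classes according to the interval $[x_k,x_{k+1})$ that contains $\max(\sigma_i,\sigma_*)$. Members of class $k$ have $\sigma_i<x_{k+1}$, so their $\phi_i$ sum to less than $800\cdot4^k\Lambda\le50h_k$. For $t\ge R2^{-L}$ we conclude that

$$H_*(t)\le50\sum_{k:\,x_k<\infty}h_k\min\Big(1,\frac{t^2}{x_k^2}\Big)\le800\sum_kh_k\min\Big(1,\frac{t^2}{\tau_k^2}\Big).$$

(c) If $\sigma_*<\infty$, sum the bounds on the classes in (b). Otherwise $\sum_i\phi_i<200\Lambda\le50h_0$. ∎

### E. Proof of Theorem 4

Fix a task $j$, and condition on the labels and unreserved reports of the half $J$ that does not contain it. This fixes the panels and the weights. The cells, labels and coins of task $j$ are independent of the conditioning.

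All estimates lie in $[0,R]$, so failure of (9) contributes at most $3R2^{-L}$ to the expected error. Suppose that (9) holds.

If there is no panel, then $\sigma_*=\infty$ by Lemma 3(b). Hence $H_*=0$ and $\Delta(c\alpha H_*)=R$. Theorem 2 then gives the bound in (5).

If a panel exists, Lemmas 1 and 3(a) bound the conditional error by $43\delta$. By Lemma 3(b), or trivially if $\sigma_*=\infty$,

$$\delta\le\max\{R2^{-L},\Delta(c\alpha H_*)\}.$$

Since $\tau_k\le2R$, Lemma 3(c) gives $\hat H(t)\ge\alpha t^2\sum_i\phi_i/(200R^2)$ on $[0,R]$. By the Cauchy–Schwarz inequality, $\sum_i\phi_i\ge(\sum_ib_i)^2/\sum_ip_i=m\phi(\bar s)$. Hence we also have $\delta\le CR/\sqrt{\alpha m\phi(\bar s)}$. Averaging over $j$ proves (5).

If $n\ge mL^3K^2$, then $\Lambda\le2C_0$, and so $H_*\ge H-400C_0$. It follows that $\Delta(c\alpha H_*)\le e^{400cC_0}\Delta(c\alpha H)$, which proves (6). ∎

## VI. Lower Bounds

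### A. Optimality for Every Sparse Crowd

**Theorem 6.** Suppose that each worker has $s_i\le1/2$ or $s_i\lambda\le2$. The second condition is automatic for $\epsilon\le1$. Every $\epsilon$-cell LDP protocol, with any number of rounds and with knowledge of the profile, satisfies

$$\sup_\mu E[MAE]\ge\Delta(40H)/16.$$

The proof uses two lemmas. We write $P_{i,v}$ for the law of a cell of worker $i$ when the truth is $v$.

**Lemma 4.** Let $Q$ be an $\epsilon$-private channel on $\mathbb R\cup\{\mathrm{NULL}\}$. If $s_i\lambda\le2$, then

$$\chi^2(QP_{i,0}\,\|\,QP_{i,t})\le20\,\phi_i\min(1,t^2/\sigma_i^2).$$

**Proof.** Write $\mathcal N(0,\sigma_i^2)-\mathcal N(t,\sigma_i^2)=\vartheta(\nu_+-\nu_-)$, where $\nu_\pm$ are probability measures and $\vartheta\le\min(1,t/\sigma_i)$ is the total variation distance. Let $q_\pm$ and $q$ be the densities of $Q\nu_\pm$ and $QP_{i,t}$.

Any two of these three densities are within a factor $e^\epsilon$, so $|q_+-q_-|\le\lambda q$. Therefore

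$$\chi^2=s_i^2\vartheta^2\int\frac{(q_+-q_-)^2}q\le s_i^2\vartheta^2\lambda\int|q_+-q_-|\le s_i^2\vartheta^2\lambda\min(\lambda,2).$$

To finish, use $\min(\lambda,2)\le5\lambda/(\lambda+3)$ and $\lambda s_i+2\le4$. ∎

**Lemma 5.** Consider two laws for the answer matrix, each with independent rows. Let $\Pi$ and $\Pi'$ be the resulting transcript laws of an $\epsilon$-cell LDP protocol. Let $\Pi^{(i)}$ be the transcript law when row $i$ follows the second law and all other rows follow the first. Then

$$KL(\Pi\|\Pi')=\sum_iKL(\Pi\|\Pi^{(i)}).$$

**Proof.** Group the messages by sender. The density of a transcript $z$, given the rows $\vec a_i$, takes the form $f_0(z)\prod_if_i(z,\vec a_i)$. Averaging over independent rows gives densities $f_0\prod_iF_i$ for $\Pi$ and $f_0\prod_iF_i'$ for $\Pi'$.

Thus $d\Pi/d\Pi^{(i)}=F_i/F_i'$, and the product of these ratios is $d\Pi/d\Pi'$. By privacy, all the ratios are bounded above and away from zero. Take logarithms and integrate against $\Pi$. ∎

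**Proof of Theorem 6.** Fix $t\in(0,R]$, and draw the truths independently and uniformly from $\{0,t\}$. Fix $j$ and condition on the other truths. Let $\Pi_v$ be the transcript law when $\mu_j=v$.

Define a reference law $\Pi_*$ by changing column $j$ only. Cell $(i,j)$ is always NULL if $s_i\lambda>2$ and $\sigma_i<t$. Otherwise it follows $P_{i,0}$.

Apply Lemma 5 to $KL(\Pi_*\|\Pi_v)$ for $v\in\{0,t\}$. In the $i$th term only the law of cell $(i,j)$ changes, and the map from that cell to the transcript is an $\epsilon$-private channel. Note that $s_i\lambda>2$ implies $s_i\le1/2$ and, by (2), $\phi_i\ge s_i/5$. There are three cases.

- If $s_i\lambda\le2$, then Lemma 4 and $KL\le\chi^2$ bound the term by $20\phi_i\min(1,t^2/\sigma_i^2)$.
- If $s_i\lambda>2$ and $\sigma_i\ge t$, data processing bounds it by $s_it^2/(2\sigma_i^2)\le3\phi_it^2/\sigma_i^2$.
- If $s_i\lambda>2$ and $\sigma_i<t$, data processing bounds it by $-\ln(1-s_i)\le2s_i\le10\phi_i$.

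Hence $KL(\Pi_*\|\Pi_v)\le20H(t)$ for both values of $v$.

One of the events $\mathcal B_0=\{\hat\mu_j\ge t/2\}$ and $\mathcal B_t=\{\hat\mu_j<t/2\}$ has $\Pi_*$-probability at least $1/2$. Call it $\mathcal B_v$. Data processing for its indicator gives

$$20H(t)\ge\tfrac12\ln\frac1{\Pi_v(\mathcal B_v)}-\ln2,$$

so $\Pi_v(\mathcal B_v)\ge\frac14e^{-40H(t)}$. The truth equals $v$ with probability $1/2$, and the error on $\mathcal B_v$ is then at least $t/2$. Therefore $E|\hat\mu_j-\mu_j|\ge te^{-40H(t)}/16$. Average over $j$ and maximize over $t$. ∎

For fixed $m$ and $\epsilon$, this lower bound tends to $R/16$ as the $s_i$ tend to zero. A guarantee that is independent of sparsity can therefore beat the constant guess $R/2$ only by a constant factor.

**Corollary 1.** Assume the hypothesis of Theorem 6. Let $I=\sum_i\phi_i/\sigma_i^2$ and $\sigma_{\min}=\min_i\sigma_i$. If $\sigma_{\min}^2I\ge C\ln(2+R^2I)$, the optimal expected MAE is $\Theta(I^{-1/2})$. For $\epsilon\le1$, this is

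$$\Theta\bigg(\frac1{\epsilon\sqrt{\sum_is_i^2/\sigma_i^2}}\bigg).$$

PF2 attains this rate if $2^L\ge R\sqrt I$ and $n\ge mL^3K^2$.

**Proof.** We have $\min(t^2,\sigma_{\min}^2)I\le H(t)\le t^2I$. The first inequality gives

$$\Delta(cH)\le\max\big\{(cI)^{-1/2},Re^{-c\sigma_{\min}^2I}\big\}=O(I^{-1/2}).$$

The second, at $t=I^{-1/2}\le R$, gives $\Delta(40H)=\Omega(I^{-1/2})$. Apply Theorems 4, 5 and 6. ∎

### B. Impact of the Number of Tasks

Some condition on $n$ is unavoidable when the profile is unknown.

**Theorem 7.** Let $ns\lambda\le1$ and $0<\gamma<1$. Let all $\sigma_i=\sigma$. Independently for each worker, let $s_i=s$ with probability $\gamma$, and $s_i=0$ otherwise. For every $\epsilon$-cell LDP protocol that is not told the profile, the error averaged over the profile satisfies

$$\sup_\mu E[MAE]\ge c\min\Big\{R,\frac\sigma{\gamma\sqrt{m\phi(s)}}\Big\}.$$

**Proof.** The rows remain independent after averaging over the profile. We repeat the proof of Theorem 6 with $\Pi_*=\Pi_0$.

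The $i$th term of Lemma 5 compares the densities $(1-\gamma)q_\emptyset+\gamma q_v$ for $v=0$ and $v=t$. Here $q_\emptyset$ arises when row $i$ is entirely NULL, and $q_v$ arises when $s_i=s$. Applying privacy once for each answered cell gives $q_t\le(1+s\lambda)^nq_\emptyset\le e\,q_\emptyset$. The mixture for $v=t$ is therefore at least $q_t/e$.

By Lemma 4, the term is at most $e\gamma^2\chi^2(q_0\|q_t)\le20e\gamma^2\phi(s)t^2/\sigma^2$. Take $t$ equal to the minimum in the statement and conclude as before. ∎

With the profile known, Theorem 5 gives $O(\sigma/\sqrt{\gamma m\phi(s)})$ as $m\to\infty$. Too few tasks can thus cost a factor of order $\gamma^{-1/2}$, which is arbitrarily large.

## VII. Related Work

The closest work is that of Sun et al. [1], from which we take the problem, the privacy notion and the error measure. Li et al. [2] give a two-layer randomized response mechanism for truth discovery. Li et al. [3] add Gaussian noise of random variance to complete numerical data. Their utility theorem bounds the change in the aggregate by a threshold that does not vanish with the number of workers.

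PrivKV [4] and PCKV [5] estimate per-key means while hiding which keys a user holds. They protect a user's whole record, which is stronger than cell LDP, and they do not model differences in quality. Our baseline is a phase version of their three-state encoding, and we do not regard its rate as the new part of this paper.

Locally private Gaussian mean estimation is studied by Gaboardi et al. [6] and Joseph et al. [7]. The use of a dyadic ladder of periodic queries to find an unknown scale appears in [7]. Miao [9] and Lau and Scarlett [10] obtain order-optimal non-adaptive one-bit mean estimators. These works assume complete, identically distributed samples, so the question of which users to trust does not arise. Fallah et al. [11] and Aliakbarpour et al. [12] give optimal weighted estimators for users with different, known privacy budgets. In our setting the heterogeneity is hidden and also affects the scale of the data. Regimes in $e^\epsilon$ similar to those of $\phi$ occur in private hypothesis testing [13].

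Several of our tools come from other areas. Random phase features are due to Rahimi and Recht [14], and periodic dithered quantization to Boufounos [15]. Spectral estimation of worker reliability goes back to Ghosh et al. [16]. Parisi et al. [17] use the rank-one off-diagonal covariance of binary classifiers. Lemma 4 adapts the contraction argument of Duchi et al. [18]. Lemma 5 rests on the rectangle property of protocols [19], and earlier lower bounds for fully interactive LDP appear in [20], [21]. Comparing two hypotheses with a third law is a standard device for error exponents. Bounding estimation error through tests at every distance follows Ziv and Zakai [22].

## VIII. Conclusion

We determined the optimal error of truth inference under cell LDP for sparse crowds with Gaussian errors, up to constant factors in the error and the crowd size. Two rounds of phase factorization attain it without knowledge of the workers, provided the number of tasks exceeds the number of workers by a polylogarithmic factor.

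The results are theoretical, and the constants are large and unoptimized. Theorems 4 and 7 leave a gap in the number of tasks needed to learn the profile. We have not shown that the factor $L$ in PF1 is necessary. Our lower bound excludes dense workers with large budgets, and our upper bounds assume that skipping a task is independent of the answer.
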